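\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hd}{\mathsf{H}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ba}{{\boldsymbol{\alpha}}}
\newcommand{\al}{\alpha}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\sc Sharp Scaling of Expected Approximation Errors\\
for Multiconvex and Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mont\'ufar and Rauh computed the expected Kullback-Leibler divergence from a
Dirichlet distributed target to several models whose maximum likelihood estimate
has a closed form. For the uniform prior on a large number $N$ of states they
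found the common limit $1-\gamma$. We remove the need for a closed form and
determine the sharp dependence on the model dimension~$d$. Our main result covers
every model that is an entrywise product of convex sets. This includes all
models in their theorems, all convex models, and all Bayesian networks with
convex constraints on the individual tables. For every Dirichlet prior, of total
concentration $\al$, such a model improves on its best single point by at most
$d/(2\al)$. The constant $1/2$ is optimal. Under the uniform prior, partition
models are the best convex models up to $O(d^3/N^3)$, and every hierarchical
model, decomposable or not, has expected divergence
$1-\gamma-(d+1)/(2N)+O(d^2/N^2)$. The implied constants are absolute.
\end{abstract}

\section{Introduction}

Consider two probability distributions $p$ and $q$ on a set $\Xcal$ with $N$
elements, and their \emph{Kullback-Leibler divergence}
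\[
D(p\|q)=\sum_{i\in\Xcal}p_i\log\frac{p_i}{q_i},
\]
measured in nats. A model $\Mcal$ approximates the target $p$ with the error
$D(p\|\Mcal)=\inf_{q\in\Mcal}D(p\|q)$. How much of this error can one parameter
remove, when the target is a typical one?

The largest possible error has been studied for exponential
families~\cite{Ay,Rauh}, for restricted Boltzmann machines~\cite{MRA}, and for
linear models~\cite{AH}. Mont\'ufar and Rauh~\cite{MR} studied the mean error
$\av{D(p\|\Mcal)}$ under a Dirichlet prior. Their theorems treat single
distributions, independence models, convex exponential families, mixtures of
products with disjoint supports, and decomposable models. If such a model is
small and contains the uniform distribution $u$, then its mean error under the
uniform prior is close to $1-\gamma$, where $\gamma$ is Euler's constant. In each
case the divergence is a combination of entropies of marginals, and these can be
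integrated with the formulas of Wolpert and Wolf~\cite{WW}. This method does not
apply to a general convex model or to a non-decomposable hierarchical model.

Mont\'ufar and Rauh suggested that the limit $1-\gamma$ is shared by most models
of low dimension, and they noted that space-filling curves make some hypothesis
necessary. They also conjectured that partition models have the least mean error
among exponential families of a given dimension. The closest later work that we
know of, by Adler, Tang and Polyanskiy~\cite{ATP}, bounds the mean error of
finite models in terms of their cardinality.

We prove the limit, with the sharp rate, under the hypothesis that the model is
\emph{multiconvex}, that is, an entrywise product of convex sets. For the uniform
prior, every $d$-dimensional multiconvex model satisfies
\begin{equation}\label{eq:intro}
1-\gamma-\frac{d+1}{2N}\;\le\;\av{D(p\|\Mcal)}-D(u\|\Mcal)\;\le\;1-\gamma .
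\end{equation}
In general, under a Dirichlet prior of total concentration $\al$, the $d$
parameters remove at most $d/(2\al)$ from the mean error. There is no remainder
term and no condition on $N$, $d$ or the prior. For convex models we also find
the optimal term of second order, which is attained by partition models. A
separate argument gives the first-order term for all hierarchical models, with a
remainder of the optimal order.

The number $d/2$ is familiar from Wilks' theorem~\cite{Wilks}, with $\al$ in the
role of the sample size. Versions of that theorem for growing dimension or finite
samples are found in~\cite{Portnoy,Spokoiny,CPZ}. They concern empirical
distributions, and for these our inequality is false: fitting one parameter to a
single toss of a fair coin gains $\log 2>1/2$. Our proof follows a P\'olya urn
and bounds the effect of each draw by a rank argument.

Section~\ref{sec:prelim} introduces the models and the notation for the priors.
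The theorems are stated in Section~\ref{sec:main}, and
Section~\ref{sec:disc} comments on them and on what remains open. All proofs are
in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Models}

Let $\Xcal=\{1,\dots,N\}$. All models are subsets of the simplex $\Delta_{N-1}$
and are assumed to contain a strictly positive distribution. Products and
quotients of vectors are entrywise.

A \emph{factor} is a compact convex set $C\subset[0,\infty)^N$ that contains a
strictly positive vector. It is \emph{full} if it contains all non-negative
vectors of its affine hull. A model $\Mcal\subseteq\Delta_{N-1}$ is
\emph{multiconvex} if
\[
\Mcal=\{y^{(1)}\cdots y^{(r)} : y^{(k)}\in C_k\text{ for all }k\}
\]
for some factors $C_1,\dots,C_r$. It is \emph{multilinear} if the factors can be
chosen to be full. For $r=1$ we speak of \emph{convex} and \emph{linear} models.

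The dimension of $\Mcal$ is $d=\sum_k\dim C_k$. To see that no parameter is
redundant, differentiate the identity $\sum_i\prod_k y^{(k)}_i=1$ along two
different factors, at relatively interior points. The result says that the
tangent spaces of different factors are orthogonal in the Fisher metric.

Here are some examples.
\begin{itemize}
\item Mixtures of given components, with arbitrary supports, form a convex model.
So do the distributions that satisfy given linear equations or inequalities, such
as moment constraints or monotonicity.

\item Let $\varrho=\{A_1,\dots,A_K\}$ be a partition of $\Xcal$ and let $\nu$ be a
positive measure. The mixtures of the distributions $\nu(\cdot|A_k)$ form a linear
model. These are the closures of the convex exponential families. For $\nu=u$ one
obtains the \emph{partition model} $\Mcal_\varrho$, of dimension $K-1$.

\item On $\Xcal=\Xcal_1\times\dots\times\Xcal_n$, a Bayesian network
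$q(x)=\prod_j q_j(x_j|x_{\mathrm{pa}(j)})$ is multilinear, with one factor for
each table $q_j$. This includes the independence model and the closures of the
decomposable models~\cite{Lauritzen}. The model remains multiconvex if each table
is restricted to a closed convex set containing a positive table.

\item Suppose that the blocks $A_k$ are product sets. The mixtures
$\sum_k\lambda_kq^{(k)}$ of product distributions $q^{(k)}$ supported in $A_k$
form a multilinear model. One factor takes the value $\lambda_k$ on $A_k$. For
each pair $j,k$, another factor equals the $j$th marginal of $q^{(k)}$ on $A_k$
and equals $1$ elsewhere.
\end{itemize}

An \emph{exponential family} of dimension $d$ is a set
$\Ecal=\{q\propto\nu e^f: f\in V\}$, where $\nu$ is positive and $V\subseteq\R^N$
is a subspace of dimension $d+1$ that contains the constants. For a
\emph{hierarchical model}, $\nu=u$ and $V$ is spanned by the functions of $x_S$,
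where $S$ runs through a simplicial complex on $\{1,\dots,n\}$.

\subsection{Dirichlet prior}

Let $\Dir_\ba$ be the distribution on $\Delta_{N-1}$ with density proportional to
$\prod_ip_i^{\al_i-1}$, where all $\al_i>0$. Put $\al=\sum_i\al_i$. The mean of
$\Dir_\ba$ is $\bar p=\ba/\al$, and the uniform prior is $\Dir_{(1,\dots,1)}$.
Angle brackets denote expectations over $p\sim\Dir_\ba$. We use three standard
facts, in which $e_i$ is the $i$th unit vector.
\begin{itemize}
\item If $Z_1,\dots,Z_N$ are independent gamma variables of shapes
$\al_1,\dots,\al_N$ and scale one, then $S=\sum_iZ_i$ is a gamma variable of shape
$\al$, and $Z/S\sim\Dir_\ba$ is independent of $S$.
\item If a state $X$ is drawn from $p\sim\Dir_\ba$, then $X$ has distribution
$\bar p$, and $p\sim\Dir_{\ba+e_i}$ given $X=i$.
\item The \emph{P\'olya urn} starts at $w^{(0)}=\ba$ and moves from $w^{(n)}$ to
$w^{(n)}+e_i$ with probability $w^{(n)}_i/(\al+n)$. The proportions
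$w^{(n)}/(\al+n)$ converge almost surely to a limit with law $\Dir_\ba$,
see~\cite{BM}.
\end{itemize}

Let $\psi=\Gamma'/\Gamma$ and $\Phi(z)=z(\psi(z+1)-\log z)$. Then
$\Phi(1)=1-\gamma$, and $\Phi(\al)=\E[S\log(S/\al)]>0$. Binet's
formula~\cite[eq.~5.9.15]{DLMF} reads
\[
\Phi(z)=\frac12-\int_0^\infty\frac{z}{t^2+z^2}\,\frac{2t}{e^{2\pi t}-1}\,\rd t .
\]
Hence $\Phi<1/2$. Since the second fraction has integral $1/12$,
\begin{equation}\label{eq:binet}
\Phi(z)-\frac12+\frac1{12z}\quad\text{is positive and decreasing.}
\end{equation}
Put
\[
c_\ba=\frac1\al\sum_i\Phi(\al_i),\qquad D_\ba=c_\ba-\frac{\Phi(\al)}{\al}.
\]
For $\ba=(a,\dots,a)$, the number $c_\ba=\psi(a+1)-\log a$ is the limit found
in~\cite{MR}. By \cite[Theorem~2.a]{MR}, every positive $q$ satisfies
$\av{D(p\|q)}=D_\ba+D(\bar p\|q)$. We define the \emph{gain} $G(\Mcal)$ of a model
by
\begin{equation}\label{eq:gain}
\av{D(p\|\Mcal)}=D_\ba+D(\bar p\|\Mcal)-G(\Mcal).
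\end{equation}
Thus $G(\Mcal)\ge0$ is the advantage of the model over its best single point. For
a partition model, \cite[Theorem~4]{MR} and \eqref{eq:binet} give
\begin{equation}\label{eq:part}
G(\Mcal_\varrho)=\frac1\al\Big(\sum_{k=1}^K\Phi(\al^\varrho_k)-\Phi(\al)\Big)
\ge\frac{K-1}{2\al}-\frac1{12\al}\Big(\sum_{k=1}^K\frac1{\al^\varrho_k}-\frac1\al\Big),
\end{equation}
where $\al^\varrho_k=\sum_{i\in A_k}\al_i$.

\section{Expected divergences}\label{sec:main}

By~\eqref{eq:gain}, estimating the mean error amounts to estimating the gain. The
first theorem is our main result.

\begin{thm}\label{thm:main}
Let $\Mcal$ be a multiconvex model of dimension $d$. For every Dirichlet prior
$\Dir_\ba$:
\begin{itemize}
\item $\displaystyle 0\le G(\Mcal)\le\frac{d}{2\al}$.
\item If $\Mcal$ is multilinear and $\al_i\ge a>0$ for all $i$, then
$\displaystyle G(\Mcal)\ge\frac{d}{(2+3/a)\,\al}$.
\end{itemize}
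In particular, \eqref{eq:intro} holds for the uniform prior. For multilinear
models its right-hand side can be replaced by $1-\gamma-d/(5N)$.
\end{thm}

The constant $1/2$ cannot be lowered for any $d\ge1$, even for the uniform prior:
by~\eqref{eq:part} it is approached by partitions into $d+1$ large blocks.

Consider the uniform prior and a sequence of multiconvex models containing $u$,
with $N\to\infty$. By Theorem~\ref{thm:main}, the mean error tends to $1-\gamma$
whenever $d/N\to0$. For multilinear models this condition is also necessary.

For convex models, the agreement with~\eqref{eq:part} extends to the next order.
Call a partition \emph{balanced} if its block sizes differ by at most one.

\begin{thm}\label{thm:convex}
Let $\Mcal$ be a convex model of dimension $K-1$. For every Dirichlet prior,
\[
G(\Mcal)\le\frac{K-1}{2\al}-\frac{K^2-1}{12\al^2}+\frac{K^3-1}{36\al^3}.
\]
In the symmetric case $\ba=(a,\dots,a)$, the infimum over all convex models of
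dimension $K-1$ is
\[
\inf_\Mcal\av{D(p\|\Mcal)}=D_\ba-\frac{K-1}{2Na}+\frac{K^2-1}{12N^2a^2}+R,
\qquad -\frac{K^3}{36N^3a^3}\le R\le\frac{K^4}{24N^4a^2},
\]
and $R\le0$ if $K$ divides $N$. The mean error of a balanced partition model with
$K$ blocks satisfies the same estimates.
\end{thm}

For example, for the uniform prior and $K=N/10$, no convex model improves on the
balanced partition model by more than $3\cdot10^{-5}$.

By duality, the bound that underlies Theorem~\ref{thm:main} also limits the cost
of imposing linear constraints.

\begin{thm}\label{thm:codim}
Let $\Mcal$ be a linear model of dimension $d$. For every Dirichlet prior,
\[
\av{D(p\|\Mcal)}\le D(\bar p\|\Mcal)+\frac{N-1-d}{2\al}.
\]
If the prior is uniform and $u\in\Mcal$, then
\[
1-\gamma-\frac{d+1}{2N}\le\av{D(p\|\Mcal)}\le\frac12-\frac{d+1}{2N}.
\]
\end{thm}

The last two bounds differ by less than $0.078$. To this accuracy, the mean error
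of a linear model through $u$ depends only on its dimension, over the whole range
$0\le d\le N-1$.

We turn to exponential families. Let $K=\dim V=d+1$, and define the
\emph{leverages}
\[
s_i=\max\Big\{f_i^2: f\in V,\ \sum_j\al_jf_j^2=1\Big\},\qquad s=\max_is_i .
\]
They satisfy $s_i\le1/\al_i$ and $\sum_i\al_is_i=K$.

\begin{thm}\label{thm:exp}
Let $\Ecal$ be an exponential family of dimension $K-1$. For every Dirichlet
prior:
\begin{itemize}
\item $\displaystyle\av{D(p\|\Ecal)}\ge
c_\ba-\frac K{2\al}-\frac7{6\al}\sum_i\al_is_i^2$.
\item If $\bar p\in\Ecal$, then
$\displaystyle\av{D(p\|\Ecal)}\le c_\ba-\frac{K}{2\al}\cdot\frac1{1+5s/4}$.
\end{itemize}
In the symmetric case $\ba=(a,\dots,a)$, every hierarchical model $\Ecal$ of
dimension $d$ satisfies
\[
\Big|\av{D(p\|\Ecal)}-\Big(\psi(a+1)-\log a-\frac{d+1}{2Na}\Big)\Big|
\le\frac76\Big(\frac{d+1}{Na}\Big)^2 .
\]
\end{thm}

For instance, under the uniform prior the model of all pair interactions among $n$
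bits has mean error $1-\gamma-(n^2+n+2)2^{-n-2}+O(n^44^{-n})$. The order of the
remainder in Theorem~\ref{thm:exp} is optimal. Indeed, a complex with a single
facet defines a partition model with equal blocks, and Theorem~\ref{thm:convex}
applies to it.

\section{Discussion}\label{sec:disc}

The limit $1-\gamma$ of~\cite{MR} does not depend on the existence of an explicit
projection. It holds for all multiconvex models and all hierarchical models that
contain $u$ and have dimension $o(N)$. Our results also quantify the special role
that~\cite{MR} proposed for partition models. Fix the parameter $a$ of a
symmetric prior. Then a balanced partition model is optimal up to $O(d^2/N^2)$
among multiconvex and hierarchical models of its dimension, and up to
$O(d^3/N^3)$ among convex models.

The gap in Theorem~\ref{thm:convex} does not come from the rank argument, since
Lemma~\ref{lem:key} below is an equality for every partition model. The first
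loss occurs when Jensen's inequality is applied after each draw from the urn,
because the masses of the blocks do not stay equal. We expect the following
statement, but we have not proved it:
\begin{itemize}
\item Under a symmetric Dirichlet prior, balanced partition models have the least
mean error among all convex models of the same dimension.
\end{itemize}

For exponential families with large leverages, Theorem~\ref{thm:exp} does not
identify the best constant. This leaves a second question:
\begin{itemize}
\item Does $\av{D(p\|\Ecal)}\ge D_\ba-\dim(\Ecal)/(2\al)$ hold for every
exponential family and every Dirichlet prior?
\end{itemize}
Our theorems also do not cover general models with hidden variables, such as
restricted Boltzmann machines.

\appendix
\section{Proofs}\label{sec:proofs}

For a factor $C$ and $w\in[0,\infty)^N$, put $|w|=\sum_iw_i$ and
\[
L(w)=L_C(w)=\max_{y\in C}\sum_iw_i\log y_i,\qquad G(C)=\av{L_C(p)}-L_C(\bar p).
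\]
If $\Mcal$ has the factors $C_1,\dots,C_r$, then
$D(p\|\Mcal)=\sum_ip_i\log p_i-\sum_kL_{C_k}(p)$. Since
$D_\ba=\av{D(p\|\bar p)}$, comparison with~\eqref{eq:gain} gives
\begin{equation}\label{eq:add}
G(\Mcal)=\sum_kG(C_k).
\end{equation}

The function $L$ is convex and positively homogeneous. It is continuous on the
closed simplex. Indeed, replacing $C$ by $(1-\varepsilon)C+\varepsilon y^0$, with
$y^0\in C$ positive, gives a Lipschitz function that differs from $L$ by at most
$-\log(1-\varepsilon)$ there.

For positive $w$ the maximizer $\pi(w)\in C$ is unique and positive. For all
$w'\ge0$ and all $y\in C$ it satisfies
\begin{gather}
L(w')\ge L(w)+\sum_j(w'_j-w_j)\log\pi_j(w),\label{eq:sub}\\
\sum_jw_j\frac{y_j}{\pi_j(w)}\le|w|.\label{eq:kkt}
\end{gather}
For~\eqref{eq:sub}, use $\pi(w)$ as a competitor at $w'$. For~\eqref{eq:kkt},
differentiate along the segment from $\pi(w)$ to $y$. The latter inequality is the
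Kuhn-Tucker condition for log-optimal portfolios~\cite[Section~16.2]{CT}.

The first lemma expresses the gain through the draws from the urn. Let
\[
B(w)=\sum_iw_i\big(L(w+e_i)-L(w)-\log\pi_i(w)\big).
\]

\begin{lemma}\label{lem:urn}
For every factor $C$,
\[
G(C)=\sum_{n=0}^\infty\frac{\E B(w^{(n)})}{(\al+n)(\al+n+1)} .
\]
\end{lemma}

\begin{proof}
Let $m=|w|$. By homogeneity and $L(w)=\sum_iw_i\log\pi_i(w)$,
\[
\sum_i\frac{w_i}m\,L\Big(\frac{w+e_i}{m+1}\Big)-L\Big(\frac wm\Big)
=\frac{\sum_iw_iL(w+e_i)-(m+1)L(w)}{m(m+1)}=\frac{B(w)}{m(m+1)} .
\]
Set $w=w^{(n)}$, take expectations, and sum over $n$. The left-hand side
telescopes, and $\E L(w^{(n)}/(\al+n))\to\av{L(p)}$ by bounded convergence.
\end{proof}

The weights in Lemma~\ref{lem:urn} add up to $1/\al$. So the first part of
Theorem~\ref{thm:main} will follow from $B\le d/2$. The next lemma is the main
step. Its infinitesimal form is the familiar fact that leverage scores add up to
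the dimension; see~\cite{JOG} for related ideas in portfolio selection. Sums of
likelihoods refitted after one virtual observation also appear in~\cite{MG}. We
need a bound that remains exact for perturbations of finite size.

\begin{lemma}\label{lem:key}
Let $C$ be a factor of dimension $K-1$. For all positive $w$, with $m=|w|$, and all
$t>0$,
\[
\sum_i\frac{w_i}m\,\frac{\pi_i(w+te_i)}{\pi_i(w)}\le\frac{m+Kt}{m+t}.
\]
\end{lemma}

\begin{proof}
Put
\[
y_{ij}=\frac{m+t}m\,\frac{\pi_j(w+te_i)}{\pi_j(w)},\qquad A_{ij}=y_{ij}-1 .
\]
The rows of $A$ lie in the linear span of $C/\pi(w)$, so $A$ has rank at most $K$.
The claim is equivalent to $\sum_iw_iA_{ii}\le Kt$.

Apply~\eqref{eq:kkt} at $w$ with the competitor $\pi(w+te_i)$, and at $w+te_i$ with
the competitor $\pi(w)$. This gives
\[
\sum_jw_jy_{ij}\le m+t,\qquad\sum_j\frac{w_j}{y_{ij}}+\frac t{y_{ii}}\le m .
\]
Add these inequalities, use $y+1/y-2=(y-1)^2/y$, and multiply by $y_{ii}$:
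\begin{equation}\label{eq:row}
\sum_jw_jA_{ij}^2\,\frac{y_{ii}}{y_{ij}}\le tA_{ii}.
\end{equation}

The ratios $y_{ii}/y_{ij}$ can be small, but they can be absorbed by a diagonal
similarity. Let $\sigma_i=\exp(L(w+te_i)/t)/\pi_i(w)$. By~\eqref{eq:sub} at the
point $w+te_i$,
\[
L(w+te_j)-L(w+te_i)\ge t\log\frac{\pi_j(w+te_i)}{\pi_i(w+te_i)},
\qquad\text{that is,}\qquad
\frac{y_{ii}}{y_{ij}}\ge\frac{\sigma_i}{\sigma_j}.
\]
Define $Q_{ij}=\sqrt{w_i\sigma_i}\,A_{ij}\sqrt{w_j/\sigma_j}$. This matrix has rank
at most $K$ and trace $\sum_iw_iA_{ii}$. Multiplying~\eqref{eq:row} by $w_i$ and
summing over $i$ yields $\sum_{i,j}Q_{ij}^2\le t\tr Q$. On the other hand,
$|\tr Q|$ is at most the sum of the singular values, of which at most $K$ are
non-zero. By the Cauchy-Schwarz inequality,
\[
(\tr Q)^2\le K\sum_{i,j}Q_{ij}^2\le Kt\tr Q .
\]
Therefore $\tr Q\le Kt$.
\end{proof}

We will twice use the elementary bound
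\begin{equation}\label{eq:log}
x-\log(1+x)=\int_0^x\frac{z\,\rd z}{1+z}\le\frac{x^2}{2(1-\eta)}
\qquad(x\ge-\eta,\ 0\le\eta<1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:add} it suffices to treat one factor $C$, of dimension $d=K-1$.
By~\eqref{eq:sub}, the convex function $t\mapsto L(w+te_i)$ has the subgradient
$\log\pi_i(w+te_i)$. Jensen's inequality and Lemma~\ref{lem:key} give
\begin{equation}\label{eq:beta}
B(w)=\int_0^1\sum_iw_i\log\frac{\pi_i(w+te_i)}{\pi_i(w)}\,\rd t
\le m\int_0^1\log\frac{m+Kt}{m+t}\,\rd t=:\beta(m).
\end{equation}
Moreover,
\begin{equation}\label{eq:beta2}
\beta(m)=\int_0^1\!\int_t^{Kt}\frac m{m+z}\,\rd z\,\rd t\le\frac{K-1}2 .
\end{equation}
By Lemma~\ref{lem:urn}, every factor therefore satisfies
\begin{equation}\label{eq:factor}
G(C)\le\frac{\dim C}{2\al}.
\end{equation}

Now let $C$ be full, and let $w_i\ge a$ for all $i$. This holds in every state of
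the urn. Let $U$ be the $d$-dimensional space of all vectors $y/\pi(w)-1$, with $y$
in the affine hull of $C$. If $g\in U$ and $g\ge-1$, then $\pi(w)(1+g)\in C$.
Applying~\eqref{eq:kkt} to small multiples of $\pm g$ shows that $\sum_jw_jg_j=0$
for all $g\in U$.

Choose a basis $g^1,\dots,g^d$ of $U$ that is orthonormal for the weights $w$, and
put $k_{ij}=\sum_lg^l_ig^l_j$. The rows of this matrix lie in $U$, and
\[
\sum_jw_jk_{ij}=0,\qquad\sum_jw_jk_{ij}^2=k_{ii},\qquad\sum_iw_ik_{ii}=d .
\]
The matrix $P_{ij}=\sqrt{w_iw_j}\,k_{ij}$ is an orthogonal projection. Thus
$0\le P_{ii}\le1$, and $P_{ij}^2\le P_{ii}-P_{ii}^2\le1/4$ for $i\ne j$. It follows
that $k_{ii}\le1/a$ and $k_{ij}\ge-1/(2a)$.

Let $\tau=2a/(2a+3)$, so that $1-\tau/(2a)=\tau(1+1/a)>0$. Use
$\pi(w)(1+\tau k_{i\cdot})\in C$ as a competitor at $w+e_i$. By~\eqref{eq:log},
\begin{align*}
L(w+e_i)-L(w)-\log\pi_i(w)
&\ge\log(1+\tau k_{ii})+\sum_jw_j\log(1+\tau k_{ij})\\
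&\ge\tau k_{ii}-\frac{\tau^2(k_{ii}^2+k_{ii})}{2(1-\tau/(2a))}
\ge\frac{\tau k_{ii}}2 .
\end{align*}
Hence $B(w)\ge\tau d/2=d/(2+3/a)$, and Lemma~\ref{lem:urn} gives the second item.
The statements about the uniform prior follow from~\eqref{eq:gain}, since then
$D_\ba=1-\gamma-\Phi(N)/N$ with $0<\Phi(N)<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By~\eqref{eq:beta2}, $\beta$ is increasing. Inserting
$m/(m+z)\le1-z/m+z^2/m^2$ there gives
\[
\beta(m)\le\frac{K-1}2-\frac{K^2-1}{6m}+\frac{K^3-1}{12m^2}.
\]
The first claim follows, because Lemma~\ref{lem:urn} and~\eqref{eq:beta} imply
\[
G(\Mcal)\le\sum_{n\ge0}\beta(\al+n)\int_{\al+n}^{\al+n+1}\frac{\rd m}{m^2}
\le\int_\al^\infty\frac{\beta(m)}{m^2}\,\rd m .
\]
In the symmetric case, \eqref{eq:gain} and $D(u\|\Mcal)\ge0$ now give the lower
bound on $R$.

For the upper bound take a balanced partition, and let $\mu=N/K$ and
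$b=\lfloor\mu\rfloor$. Since $b(b+1)\ge\mu^2/2$,
\[
\frac1K\sum_k\frac1{|A_k|}-\frac1\mu
=\frac{(\mu-b)(b+1-\mu)}{\mu\,b(b+1)}\le\frac1{2\mu^3}.
\]
The left-hand side vanishes if $K$ divides $N$. Insert this in~\eqref{eq:part},
with $\al^\varrho_k=a|A_k|$, and use $u\in\Mcal_\varrho$.
\end{proof}

The next proof uses the known duality between reverse information projections and
optimal e-variables, see~\cite{LGH}. In our setting it can be checked directly.

\begin{proof}[Proof of Theorem~\ref{thm:codim}]
Let $C^*=\{y\ge0:\sum_iy_iq_i=1\text{ for all }q\in\Mcal\}$. This set contains
$(1,\dots,1)$, and it is compact because $\Mcal$ has a positive point. So it is a
factor, of dimension $N-1-d$.

Let $p$ be positive, and let $q=\pi(p)$ be its projection to $\Mcal$. Since $\Mcal$
is full, \eqref{eq:kkt} holds with equality, and so $p/q\in C^*$. For every
$y\in C^*$ the product $yq$ is a probability distribution, and
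\[
\sum_ip_i\log y_i=D(p\|q)-D(p\|yq)\le D(p\|q),
\]
with equality for $y=p/q$. Thus $L_{C^*}(p)=D(p\|\Mcal)$, and the first claim
is~\eqref{eq:factor} for $C^*$. The second claim combines it
with~\eqref{eq:intro}.
\end{proof}

For Theorem~\ref{thm:exp} we need a lower bound on a mutual information
$I(\cdot\,;\cdot)$. We use the variational bound of Barber and Agakov~\cite{BA},
together with a substitution from Temme's work on the incomplete gamma
function~\cite{Temme}.

\begin{lemma}\label{lem:mi}
Let $\xi$ be a standard exponential variable. Let $W$ be independent of $\xi$, with
mean $0$ and variance $\sigma>0$, and put $Y=W+\sigma(\xi-1)$. Then
$I(\xi;Y)\ge\frac12\sigma-\frac76\sigma^2$.
\end{lemma}

\begin{proof}
Let $\lambda:\R\to(0,\infty)$ be the smooth increasing function defined by
$\lambda(\eta)-1-\log\lambda(\eta)=\eta^2/2$. We claim that
\begin{equation}\label{eq:temme}
\lambda'(\eta)\ge1+\tfrac23\eta .
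\end{equation}
We have $\lambda'(0)=1$. For $\eta\ne0$ we have $\lambda'=\eta\lambda/(\lambda-1)$,
and so $\lambda'-\frac23\eta=\eta(\lambda+2)/(3(\lambda-1))>0$. After squaring,
\eqref{eq:temme} becomes
\[
\lambda-1-\log\lambda-\frac92\Big(\frac{\lambda-1}{\lambda+2}\Big)^2\ge0 .
\]
The left-hand side vanishes at $\lambda=1$ and has the derivative
$(\lambda-1)\big(1/\lambda-27/(\lambda+2)^3\big)$. The last bracket is
non-negative by the inequality of arithmetic and geometric means. This
proves~\eqref{eq:temme}.

For any conditional density $g$ we have
$I(\xi;Y)\ge\E\log(g(\xi|Y)/e^{-\xi})$, since the difference is an expected
divergence. Take for $g$ the exponential density of rate $\Lambda=\lambda(-Y)$:
\[
I(\xi;Y)\ge\E[\log\Lambda-(\Lambda-1)\xi]=-\tfrac12\E Y^2-\E[(\xi-1)\Lambda].
\]
Integration by parts gives $\E[(\xi-1)\varphi(\xi)]=\E[\xi\varphi'(\xi)]$. We may
apply this conditionally on $W$, because $\lambda$ grows at most quadratically and
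$\lambda'$ at most linearly. By~\eqref{eq:temme} and $\E[\xi Y]=\sigma$,
\[
-\E[(\xi-1)\Lambda]=\sigma\,\E[\xi\lambda'(-Y)]\ge\sigma-\tfrac23\sigma^2 .
\]
Finally, $\E Y^2=\sigma+\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Choose $v_1,\dots,v_N\in\R^K$ such that $V=\{(\theta\cdot v_i)_i:\theta\in\R^K\}$
and $\sum_i\al_iv_iv_i^\top$ is the identity. Then $s_i=|v_i|^2$. Write $p=Z/S$ as
in Section~\ref{sec:prelim}, and put
\[
M=\sum_ip_iv_i,\qquad T=\sum_iZ_iv_i=SM .
\]
The covariance matrix of $T$ is the identity. Since $V$ contains the constants,
there is a $\theta_0$ with $\theta_0\cdot v_i=1$ for all $i$, and hence
$\theta_0\cdot M=1$.

\emph{First item.} Draw a state $X$ from $p$. For $q,q'\in\Ecal$, the difference
$D(p\|q)-D(p\|q')$ depends on $p$ only through $M$. So for each $\varepsilon>0$
there is a measurable choice $q(M)$, from a countable dense subset of $\Ecal$, with
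$D(p\|q(M))\le D(p\|\Ecal)+\varepsilon$. By the variational bound,
\[
D_\ba-\av{D(p\|\Ecal)}\le\varepsilon+\E\log\frac{q_X(M)}{\bar p_X}
\le\varepsilon+I(X;M),
\]
and we let $\varepsilon\to0$.

To compute $I(X;M)$ we use the size-biasing relation that underlies Sethuraman's
construction~\cite{Sethuraman}. Let $S'$ be a gamma variable of shape $\al+1$,
independent of $(p,X)$. Given $X=i$, the vector $S'p$ has the law of $Z+\xi e_i$,
where $\xi$ is an independent standard exponential variable. Thus $S'M$ has the
conditional law of $T+\xi v_i$. Since $S'M$ determines both $S'$ and $M$,
\[
I(X;M)=I(X;S'M)=\Hd(S'M)-\sum_i\bar p_i\,\Hd(T+\xi v_i),
\]
where $\Hd$ is the differential entropy. The entropies of $T$ and $T+\xi v_i$ are
finite: these vectors have finite covariance, and each has an independent summand
that is an invertible linear image of $K$ independent gamma variables. The same
then holds for the entropy of the finite mixture $S'M$.

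The map $(r,y)\mapsto ry$ on $(0,\infty)\times\{y:\theta_0\cdot y=1\}$ is
injective, with Jacobian proportional to $r^{K-1}$. A gamma variable of shape $z$
has entropy $z+\log\Gamma(z)+(1-z)\psi(z)$ and expected logarithm $\psi(z)$. Both
$S$ and $S'$ are independent of $M$. Therefore
\begin{align*}
\Hd(S'M)-\Hd(SM)&=\Hd(S')-\Hd(S)+(K-1)(\E\log S'-\E\log S)\\
&=\log\al-\psi(\al)+\frac{K-1}\al=\frac{K-\Phi(\al)}\al .
\end{align*}
Also, $\Hd(T+\xi v_i)-\Hd(T)=I(\xi;T+\xi v_i)$. Combining these relations gives
\[
\av{D(p\|\Ecal)}\ge D_\ba-I(X;M)
=c_\ba-\frac K\al+\frac1\al\sum_i\al_i\,I(\xi;T+\xi v_i).
\]
The variable $v_i\cdot(T-\E T)+s_i(\xi-1)$ is a function of $T+\xi v_i$, and its
first term has variance $s_i$. By data processing and Lemma~\ref{lem:mi},
$I(\xi;T+\xi v_i)\ge\frac12s_i-\frac76s_i^2$. The first item follows from
$\sum_i\al_is_i=K$.

\emph{Second item.} Let
\[
F=\sup_{f\in V}\sum_i\big(Z_if_i-\al_i(e^{f_i}-1)\big).
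\]
Since $\bar p\in\Ecal$, the vectors $\ba e^f$ are exactly the multiples $rq$ with
$r>0$ and $q\in\Ecal$. The best multiple is $r=S$, and so
\[
F=S\big(D(p\|\bar p)-D(p\|\Ecal)\big)+S\log(S/\al)-S+\al .
\]
As $S$ is independent of $p$, this gives $\av{D(p\|\Ecal)}=c_\ba-\E F/\al$.

Let $\tau=1/(1+5s/4)$ and try $f_i=\tau v_i\cdot(T-\E T)$. Then
$\E\sum_iZ_if_i=\tau K$. Moreover, $|\tau v_i\cdot v_j|\le\tau s<1$ and
$\sum_j\al_j(v_i\cdot v_j)^2=s_i$. By~\eqref{eq:log},
\[
\log\E e^{f_i}
=\sum_j\al_j\big(-\tau v_i\cdot v_j-\log(1-\tau v_i\cdot v_j)\big)
\le\frac{\tau^2s_i}{2(1-\tau s)} .
\]
We have $2(1-\tau s)-\tau^2s_i/2\ge2-\frac52\tau s=2\tau>0$. Since
$e^y-1\le y/(1-y/2)$ for $0\le y<2$, it follows that
\[
\E e^{f_i}-1\le\frac{\tau^2s_i}{2(1-\tau s)-\tau^2s_i/2}\le\frac{\tau s_i}2 .
\]
Hence $\E F\ge\tau K-\tau K/2=\tau K/2$, which is the second item.

\emph{Hierarchical models.} Permuting the values of the individual variables
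preserves $V$ and the symmetric prior, and these permutations act transitively on
$\Xcal$. So all leverages equal $K/(Na)$. Furthermore, $\bar p=u\in\Ecal$. The two
items give
\[
-\frac76\Big(\frac K{Na}\Big)^2
\le\av{D(p\|\Ecal)}-c_\ba+\frac K{2Na}
\le\frac58\Big(\frac K{Na}\Big)^2.\qedhere
\]
\end{proof}

\end{document}
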